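# Limits of approximating survivable networks with β-metric costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Survivable Network Design (SND) we look for a cheapest graph that meets given pairwise node-connectivity requirements. For complete graphs with *β-metric costs*, $c(xz)\le\beta[c(xy)+c(yz)]$, David and Nutov obtained ratios that tend to 2 as the costs become uniform ($\beta\to1/2$). For several special cases their ratios tend to 1.

We prove that, unless P = NP, no ratio for general SND can tend to 1. The problem is APX-hard already for $\beta=1/2$, where every edge is available at cost 1 and the input is just the requirement matrix. For directed graphs this holds with requirements in $\{0,2\}$. For undirected graphs our instances use unbounded requirements.

We also show that their $1+O(1/k)$ ratios for $k$-Connected Subgraph have the optimal order in $k$. There is an absolute constant $\varepsilon>0$ such that, for every $k\ge12$ and rational $1/2<\beta\le1$, ratio $1+\varepsilon(2\beta-1)/k$ is NP-hard to achieve, in both directed and undirected graphs.

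## 1 Introduction

### 1.1 Problems considered

We write $\kappa_H(u,v)$ for the largest number of $uv$-paths in $H$ that are pairwise internally disjoint. We study the following problem.

**Survivable Network Design (SND)**

*Instance:* A complete graph or digraph on a node set $V$, a cost $c(e)$ for each edge, and an integer requirement $r(u,v)$ for each pair of nodes.

*Objective:* Among the spanning subgraphs $H$ in which every pair has $\kappa_H(u,v)\ge r(u,v)$, find a cheapest one.

When all requirements equal $k$, this is the $k$-Connected Subgraph ($k$-CS) problem.

Costs are *β-metric* if $c(xz)\le\beta[c(xy)+c(yz)]$ for any three distinct nodes. Costs with values in $\{1,2\beta\}$ have this property for every $\beta\ge1/2$. In particular, so do *uniform costs*, where every edge costs 1. SND with uniform costs is a network synthesis problem: starting from nothing, build a graph with the required connectivities and as few edges as possible.

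### 1.2 Previous work and our results

David and Nutov [6] proved the ratios in Table 1. Their $k$-CS algorithm is that of Cheriyan and Thurimella [3]. For undirected graphs, the coefficient of $1/k$ was later improved in [17], and ratio $\frac{\beta}{1-\beta}$ was known from [2]. See [15] for recent work on TSP with the same costs.

| Graph | Requirements | Ratio in [6] | NP-hard ratio (this paper) |
|---|---|---|---|
| undirected | $k$-CS | $1+\frac{2\beta}{k(1-\beta)}-\frac1{2k-1}$ | $1+\varepsilon\frac{2\beta-1}{k}$, for $k\ge12$, $\beta>\frac12$ |
| directed | $k$-CS | $1+\frac{4\beta^3}{k(1-3\beta^2)}-\frac1{2k-1}$ | $1+\varepsilon\frac{2\beta-1}{k}$, for $k\ge12$, $\beta>\frac12$ |
| undirected | general | $\frac{2\beta}{1-\beta}$ | $1+\varepsilon$, for $\beta\ge\frac12$ |
| directed | general | $\frac{4\beta^3}{1-3\beta^2}$ | $1+\varepsilon$, for $\beta\ge\frac12$ |

Table 1: Upper and lower bounds. The ratios of [6] need $\beta<1$ for undirected graphs and $\beta<1/\sqrt3$ for directed graphs.

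The lower bound quoted in [6] is the APX-hardness of 2-CS for each $\beta>1/2$, proved in [1]. It does not describe the dependence on $k$. Gabow, Goemans, Tardos and Williamson [9] proved a $1+\Omega(1/k)$ lower bound for the smallest $k$-*edge*-connected spanning subgraph of a multigraph. Our first result is such a bound for node-connectivity with β-metric costs.

**Theorem 1** *There is an absolute constant $\varepsilon>0$ such that, for every $k\ge12$ and every rational $1/2<\beta\le1$, it is NP-hard to approximate $k$-CS with costs in $\{1,2\beta\}$ within $1+\varepsilon(2\beta-1)/k$. This holds for both undirected and directed graphs.*

Thus, unless P = NP, the best ratio for $k$-CS is $1+\Theta(1/k)$ for every fixed $\beta>1/2$ in the ranges treated in [6].

Our main result concerns general requirements. At $\beta=1/2$, the ratios in [6] for Subset $k$-CS and for directed Rooted SND equal 1, while both ratios for general SND equal 2. It is natural to ask whether this extra factor can be removed.

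The classical results on uniform costs suggest that it can. Harary [12] solved undirected $k$-CS exactly. For undirected edge-connectivity with arbitrary requirements, Gomory and Hu [10] solved the fractional problem, and Chou and Frank [4] solved the integral one with parallel edges allowed; see the survey [11]. The hardness proofs for SND in [14, 16] encode their input in a graph of free or permitted edges, and uniform costs provide no such graph. We know of no published hardness result for uniform costs on a complete graph. We show that the requirements alone make approximation hard.

**Theorem 2** *There is an absolute constant $\varepsilon>0$ such that it is NP-hard to approximate* SND *with uniform costs within $1+\varepsilon$, in each of the following cases.*

(i) *The graph is undirected and the pairwise requirements are arbitrary. Here it is NP-hard to distinguish $\mathsf{opt}=\mu$ from $\mathsf{opt}>(1+\varepsilon)\mu$, where $\mu=\frac12\sum_v\max_u r(u,v)$.*

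(ii) *The graph is directed and all requirements are in $\{0,2\}$.*

*Both parts remain true if parallel edges are allowed, and part* (ii) *also holds for edge-connectivity.*

In particular, unless P = NP, SND with β-metric costs has no ratio that tends to 1 as $\beta\to1/2$, and the algorithm of [4] has no counterpart for node-connectivity or for digraphs. Our constants are small, and we do not claim that the factor 2 is optimal.

The reductions start from the following known gap problems.

**Lemma 3 ([7, 8])** *For some constant $\gamma>0$, both of the following tasks are NP-hard.*

(i) *Given a CNF formula with three distinct variables in each clause and five occurrences of each variable, decide whether it is satisfiable or every assignment falsifies at least a $\gamma$ fraction of the clauses.*

(ii) *Given a 5-regular graph, decide whether it is 3-colorable or every 3-coloring leaves at least a $\gamma$ fraction of the edges monochromatic.*

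We call the two alternatives of a gap problem the *yes case* and the *no case*.

### 1.3 Notation

The number of edges of $H$ is $|H|$, and the degree of $v$ in $H$ is $\deg_H(v)$. In a digraph, $\deg^{out}_H(v)$ is the outdegree. For an undirected instance let $r_v=\max_u r(u,v)$, so that every feasible $H$ has $\deg_H(v)\ge r_v$. We put $t^+=\max\{t,0\}$ for a number $t$. In the proofs, all constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 Proof of Theorem 1

We first encode a formula so that falsified clauses become short cycles in a cycle cover. This idea goes back to Papadimitriou's proof for restricted 2-factors, reported in [5]. We then raise the connectivity to $k$ while multiplying the number of nodes by only a constant. The nodes of a clause will share all their new neighbors, so that a falsified clause is cut off by fewer than $k$ nodes.

Take a formula from Lemma 3(i). While some variable occurs with only one sign, delete its clauses. This preserves the minimum number of falsified clauses. We may therefore work with nonempty formulas $\varphi$ in which every variable occurs at most five times, and with both signs.

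Define a digraph $G_0$ as follows. Each clause gets a directed triangle, whose three *literal edges* stand for its literals. Each variable $x$ gets a node $w_x$. If $s_1t_1,\dots,s_at_a$ are the literal edges of the positive occurrences of $x$, add the edges
$$w_xt_1,\quad s_1t_2,\quad\dots,\quad s_{a-1}t_a,\quad s_aw_x .$$
Do the same for the negative occurrences of $x$. Let $E_x$ consist of these added edges and the literal edges of $x$.

Every node is the tail of exactly two edges, and they lie in the same set $E_x$. The same holds for heads. If tails and heads are regarded as different points, then $E_x$ is an even cycle. One of its two perfect matchings contains all negative and no positive literal edges of $x$; we associate it with the value *true*. The other contains all positive and no negative ones; we associate it with *false*. Thus a literal edge is chosen exactly when its literal is false.

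For undirected graphs, we modify $G_0$ by replacing each node $v$ with a path $v^-v^0v^+$ and each edge $uv$ with $u^+v^-$. In both versions, a *gadget* is the set of nodes arising from one triangle or from one node $w_x$. Its size is 1, 3 or 9. An edge set *saturates* a node if it gives that node degree 2 (undirected), or indegree and outdegree 1 (directed).

**Lemma 4** *Both versions of $G_0$ have the following properties.*

(i) *If $\varphi$ is satisfiable, then the nodes of $G_0$ can be covered by disjoint cycles, each meeting at least two gadgets.*

(ii) *Let $F$ be an edge set and $Z$ a node set of $G_0$. Suppose that $F$ saturates all nodes outside $Z$, and that an edge of $F$ leaves every clause gadget disjoint from $Z$. Then some assignment falsifies at most $15|Z|$ clauses.*

**Proof:** For (i), take the matchings associated with a satisfying assignment. In the undirected case add all paths $v^-v^0v^+$. This saturates every node. A cycle inside one gadget would contain all three literal edges of a clause, but only edges of false literals were chosen.

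For (ii), call a variable *bad* if $Z$ meets its gadget or the gadget of a clause containing it. There are at most $3|Z|$ bad variables. If $x$ is not bad, then $F\cap E_x$ is one of the two perfect matchings. (In the undirected case we use that a saturated node $v^0$ has both of its edges in $F$.) Give $x$ the associated value, and set the bad variables arbitrarily.

Suppose that a falsified clause has no bad variable. Its gadget is disjoint from $Z$ and is spanned by a cycle of $F$, so no edge of $F$ leaves it. This is excluded. Hence every falsified clause contains a bad variable, and there are at most $15|Z|$ such clauses. $\square$

We now build the $k$-CS instance. Put $j=2$ for undirected graphs and $j=1$ for directed graphs. Let $h=9\lfloor(k-3)/9\rfloor$, so that $h\ge9$ and $3\le k-h\le11$.

Let $\varphi$ consist of $12h$ variable-disjoint copies of the given formula. Let $q$ be its number of clauses, and let $V_0$ be the node set of its graph $G_0$. Partition $V_0$ into *bundles* $B_1,\dots,B_m$ of $h$ nodes each, where each bundle consists of copies of a single gadget. A gadget of size $g$ of the given formula yields $12g$ bundles, so $m$ is a positive multiple of 12. By [12], we can construct a $(k-h)$-regular, $(k-h)$-connected graph $R$ on $\{1,\dots,m\}$.

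Add to $G_0$ exactly $k-j$ disjoint copies of $R$, called *layers*. Let $W_i$ be the set of the $k-j$ copies of node $i$, and join every node of $W_i$ to every node of $B_i$. We call the new nodes and edges *padding*. In the directed case, padding edges are present in both directions. Let $G$ be the resulting graph. Each padding node has exactly $k$ neighbors in $G$.

Give the edges of $G$ cost 1 and all other edges cost $2\beta$. There are at most $3q/2$ variables, so $|V_0|\le14q$. The total number of nodes is
$$n=m(h+k-j)\le4|V_0|\le56q .$$
Put $\mu=kn/2$ in the undirected case and $\mu=kn$ in the directed case. Every feasible solution has at least $\mu$ edges.

**Lemma 5** *In the yes case, $\mathsf{opt}=\mu$.*

**Proof:** Let $H$ consist of all padding edges and the cycles from Lemma 4(i). All degrees (or indegrees and outdegrees) equal $k$, so $c(H)=\mu$. By Menger's theorem, it suffices to show that $H-S$ is connected whenever $|S|\le k-1$. For digraphs, "connected" and "component" refer to strong connectivity.

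A padding node $w$ has $k$ paths of padding edges to $V_0$ that share only $w$. These are its $h$ edges to its bundle, and one path of length 2 through each of its $k-h$ neighbors in its layer. If $w\notin S$, one of these paths avoids $S$. So it is enough to prove that $V_0-S$ lies in one component.

If some layer avoids $S$, this is clear, since every node of $V_0$ has a neighbor in that layer. Otherwise $S$ consists of one node from each layer and at most $j-1$ further nodes. Then each layer loses at most two nodes and remains connected. What remains of it is adjacent to all surviving nodes of all but at most two bundles. Every bundle has surviving nodes and $m>4$, so the remains of all layers lie in one component $C$.

The component $C$ contains $B_i-S$ unless $W_i\subseteq S$. Since $2(k-j)>k-1$, this exception occurs for at most one $i$. For that $i$, take $v\in B_i-S$ and consider its cycle from Lemma 4(i). The cycle stays in one copy of the formula, and that copy has only one gadget in $B_i$. Hence the cycle meets a gadget outside $B_i$.

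In the directed case $S=W_i$, so the whole cycle survives. In the undirected case the cycle loses at most one node, and it contains a whole path $u^-u^0u^+$ outside $B_i$. In both cases $v\in C$. $\square$

Now consider the no case. Let $H$ be feasible, and let $f$ be the number of its edges outside $G$. Let $Z$ be the set of nodes of $V_0$ that satisfy at least one of these conditions:

- their degree, indegree or outdegree in $H$ exceeds $k$;
- they are incident to an edge of $H$ outside $G$;
- one of their padding edges is missing from $H$.

At most $2(|H|-\mu)$ nodes satisfy the first condition. A padding node must replace each missing edge of $G$ by an edge outside $G$. Counting the ends of the $f$ edges, we see that at most $2f$ nodes satisfy the second or third condition. Thus $|Z|\le2(|H|-\mu+f)$.

The edges of $H$ in $G_0$ saturate $V_0-Z$. One of them leaves each clause gadget disjoint from $Z$, since otherwise that gadget would be cut off by a set $W_i$ of fewer than $k$ nodes. Lemma 4(ii) gives $15|Z|\ge\gamma q$. Using $2\beta-1\le1$ and $q\ge n/56\ge\mu/(56k)$, we get
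$$c(H)-\mu=|H|-\mu+(2\beta-1)f\ \ge\ (2\beta-1)\frac{|Z|}{2}\ \ge\ \frac{\gamma}{1680}\cdot\frac{2\beta-1}{k}\cdot\mu .$$
Together with Lemma 5, this proves Theorem 1.

## 3 Proof of Theorem 2

Both parts are reductions from a problem of packing triples. In the undirected reduction we prescribe all degrees without knowing a solution. We therefore need instances in which, in the yes case, several solutions together use all triples equally often.

### 3.1 Packing triples

A *triple system* consists of a set $X$ of $N$ elements and a family $\mathcal F$ of $N$ three-element subsets of $X$, with each element in exactly three of them. Triples may be repeated, and we treat the copies as distinct members. A *packing* is a subfamily of pairwise disjoint triples. It is *perfect* if it covers $X$.

**Lemma 6** *Let $\rho=\gamma/45$. It is NP-hard to decide whether a triple system can be partitioned into three perfect packings or every packing leaves at least $\rho N$ elements uncovered.*

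**Proof:** Take a 5-regular graph with $q$ edges. For each node $v$, create the element $v$ and nine elements $(v,i,l)$, with $i,l\in\{1,2,3\}$. For each edge $e$, create elements $e',e''$ and three elements $(e,i)$. The index $i$ is a color, and $N=9q$. The triples are as follows.

- For each $v$ and $i$, split the six elements $v$ and $(e,i)$, $e\ni v$, into three pairs. Adding $(v,i,l)$ to the $l$-th pair gives three *on-triples*.
- For each $v$ and $i$, take two copies of the *off-triple* $\{(v,i,1),(v,i,2),(v,i,3)\}$.
- For each $e$ and $i$, take the *filler* $\{(e,i),e',e''\}$.

Each element lies in three triples. A proper coloring gives a perfect packing: at each node take the on-triples of its color and an off-triple for each other color, and at each edge take the filler of the color missing from its ends. The three cyclic shifts of the coloring partition $\mathcal F$.

Conversely, let a packing miss $u$ elements. All but at most $u$ nodes $v$ have all ten of their elements covered. For such a node, the element $v$ is covered by an on-triple of some color $i$. The off-triple of $(v,i)$ is then unused, so all three on-triples of $(v,i)$ are used. Give $v$ color $i$. Two adjacent nodes colored in this way have different colors, since no element $(e,i)$ is covered twice. Coloring the other nodes arbitrarily leaves at most $5u$ monochromatic edges. In the no case, therefore, $u\ge\gamma q/5=\rho N$. $\square$

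### 3.2 Undirected SND

Replace the triple system by seven disjoint copies of itself, and keep the notation $X,\mathcal F,N$. Both cases of Lemma 6 are preserved. We may assume that $N$ exceeds any given constant. Put $M=N^2$.

To the seven copies of each original element add a new node, their *center*. These eight nodes form a *star*. For $x\in X$, let $Q(x)$ be its star and $y(x)$ its center. The three elements of a triple lie in different stars. For each $\tau\in\mathcal F$, create a set $P_\tau$ of four new nodes, called *guards*, and let
$$K_\tau=P_\tau\cup\bigcup_{x\in\tau}\bigl(Q(x)-\{x\}\bigr).$$
Then $|K_\tau|=25$. For $x\in\tau$ we have $y(x)\in K_\tau$ and $x\notin K_\tau$.

Let $Y$ be the set of centers and $P$ the set of guards. The nodes of $T=X\cup Y\cup P$ are *terminals*. Add a set $A$ of *hubs* and a set $L$ of *connectors*, and put $U=T\cup A\cup L$. Table 2 gives the sizes of these sets and a target degree $d(u)$ for each node.

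| Set | $X$ | $Y$ | $P$ | $A$ | $L$ |
|---|---|---|---|---|---|
| Size | $N$ | $N/7$ | $4N$ | $3M$ | $MN$ |
| $d(u)$ | $21M$ | $21M$ | $4M$ | $16N/3$ | $26$ |

Table 2: The nodes of $U$ and their target degrees.

Let $D$ be the following set of ordered pairs:

- $(x,y(x))$ and $(y(x),x)$, for $x\in X$;
- $(p,v)$, for $\tau\in\mathcal F$, $p\in P_\tau$ and $v\in K_\tau-\{p\}$.

Each $(u,v)\in D$ has $d(u)\le d(v)$, and each node is the first entry of at most 24 pairs.

The SND instance has node set $V=U\cup Z$, where $Z$ consists of three new nodes. Its nonzero requirements are
$$
\begin{aligned}
r(z,z')&=|V|-1 &&\text{for distinct } z,z'\in Z,\\
r(u,z)&=d(u)+3 &&\text{for } u\in U,\ z\in Z,\\
r(u,v)&=d(u)+3 &&\text{for } (u,v)\in D.
\end{aligned}
$$
Thus $r_u=d(u)+3$ for $u\in U$, and $r_z=|V|-1$ for $z\in Z$. The degree bound is $\mu=\frac12\sum_v r_v=O(MN)$.

The first line holds exactly when each node of $Z$ is adjacent to all other nodes. In that case, writing $J=H-Z$, we have $\kappa_H(u,z)=\deg_J(u)+3$ and $\kappa_H(u,v)=\kappa_J(u,v)+3$. Feasible solutions $H$ therefore correspond to graphs $J$ on $U$ with
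$$\deg_J(u)\ge d(u)\quad(u\in U),\qquad \kappa_J(u,v)\ge d(u)\quad((u,v)\in D).\tag{1}$$
Moreover, $|H|=\mu+\sigma/2$, where $\sigma=\sum_{u\in U}(\deg_J(u)-d(u))$ is the *excess* of $J$.

**Lemma 7** *In the yes case, some graph $J$ of excess 0 satisfies* (1).

**Proof:** Assign each of the three perfect packings to $M$ hubs. Join every hub to all of $X\cup P$. For each hub $a$ and each triple $\tau$ of its packing, take a separate connector $b_{a,\tau}$ and join it to $a$ and to all of $K_\tau$. This uses all $3M\cdot N/3$ connectors.

Connectors have degree 26, hubs have degree $5N+N/3$, and guards have degree $3M+M$. For each hub, a center is adjacent to seven of its connectors, and an element of $X$ is adjacent to six of them and to the hub itself. So all degrees equal their targets.

Consider a pair $x,y(x)$ and a hub $a$. Six connectors of $a$ are common neighbors of the pair. A seventh path is $x,a,b_{a,\tau},y(x)$, where $\tau$ is the triple covering $x$ in the packing of $a$. Over all hubs we get $21M$ internally disjoint paths.

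Consider a pair $(p,v)\in D$ with $p\in P_\tau$. The $M$ connectors $b_{a,\tau}$ are common neighbors. Each hub $a$ gives one more path. If $v\notin Y$, it is $p,a,v$. If $v\in Y$, it is $p,a,b_{a,\tau'},v$, where $b_{a,\tau'}$ is one of the seven connectors of $a$ adjacent to $v$, chosen with $\tau'\ne\tau$. We get $4M$ internally disjoint paths. $\square$

For the converse, fix any graph $J$ satisfying (1). Let $\sigma$ be its excess, and put $\Delta=\sigma+N^2$. We will show that, up to $O(\Delta)$ exceptions, $J$ has the structure used in Lemma 7.

The idea is that the terminals need more edges than they can get if the connectors form large components. A divisibility argument forces the small components to attach to hubs. A hub carries only one path for each pair in $D$, and this turns the components attached to it into a packing.

**Definition 3.1** *A* piece *is either a single edge of $J$ between $A$ and $T$, or the set of all edges with an end in one connected component of $J[L]$. For a piece $C$:*

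- *$\ell(C)$ is its number of connectors;*
- *$\alpha(C)$ is its number of edges with an end in $A$;*
- *$m_C(v)$ is its number of edges at a terminal $v$, and $t(C)=\sum_{v\in T}m_C(v)$;*
- *its* weight *is $w(C)=t(C)-24\,\ell(C)$;*
- *its* deficit *at $(u,v)\in D$ is $\delta_C(u,v)=(m_C(u)-m_C(v))^+$.*

The pieces are edge-disjoint and contain every edge with exactly one end in $T$. Since $\sum_{v\in T}d(v)=40MN$, we have
$$\sum_C w(C)\ \ge\ 40MN-|T|^2-24MN\ =\ 16MN-O(N^2).\tag{2}$$
Suppose that $C$ comes from a component of $J[L]$ with $e(C)$ edges, whose nodes have total excess $\sigma(C)$. Summing their degrees gives $2e(C)+\alpha(C)+t(C)=26\ell(C)+\sigma(C)$. Hence
$$w(C)=2\bigl(\ell(C)-e(C)\bigr)-\alpha(C)+\sigma(C),\qquad\text{where }\ \ell(C)-e(C)\le1.\tag{3}$$

For each $(u,v)\in D$, fix a family $\mathcal P_{uv}$ of $d(u)$ internally disjoint paths from $u$ to $v$ in $J$. Call a piece *spoiled* if at least one of the following holds:

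- one of its connectors has degree greater than 26;
- for some $(u,v)\in D$, one of its edges at $u$ starts no path of $\mathcal P_{uv}$;
- for some $(u,v)\in D$, one of its edges at $u$ starts a path of $\mathcal P_{uv}$ that has an inner node in $T$.

A *unit* is an unspoiled piece of positive weight.

**Lemma 8** *There are at least $16MN-O(\Delta)$ units. Each unit $C$ has $\alpha(C)=1$, so it is attached to exactly one hub, and it has $t(C)\equiv1\pmod4$. For each hub $a$ and each $(u,v)\in D$,*
$$\sum_{C\text{ a unit attached to }a}\delta_C(u,v)\le1.\tag{4}$$

**Proof:** Let $C$ be unspoiled and let $(u,v)\in D$. Exactly $m_C(u)$ paths of $\mathcal P_{uv}$ start in $C$, and none has an inner terminal. Each of them stays in $C$ until it first reaches $v$ or a hub. At most $m_C(v)$ of them reach $v$ in this way. So at least $\delta_C(u,v)$ of them pass through a hub incident to $C$.

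Now let $C$ be a unit. If it is a single hub-terminal edge, then $\alpha(C)=w(C)=1$. Otherwise (3) gives $w(C)=2-\alpha(C)$ with $\alpha(C)\in\{0,1\}$.

Suppose that $\alpha(C)=0$. By the first paragraph all deficits of $C$ vanish. Then $m_C$ is constant on every star and on every set $P_\tau$. These sets partition $T$ and have sizes 8 and 4, so 4 divides $t(C)$. But $t(C)=24\ell(C)+2$, a contradiction.

Thus every unit has $\alpha(C)=w(C)=1$, and $t(C)=24\ell(C)+1$. Inequality (4) follows from the first paragraph, because at most one path of $\mathcal P_{uv}$ contains $a$.

It remains to count the units. At most $\sigma$ pieces are spoiled by the first condition. A pair $(u,v)$ spoils at most $\deg_J(u)-d(u)$ pieces by the second condition, and at most $|T|$ by the third. So at most $25\sigma+|D||T|=O(\Delta)$ pieces are spoiled. By (3), their total weight is at most $O(\Delta)$. The count now follows from (2), since each unit has weight 1. $\square$

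Call a connector *single* if it is the only connector of a unit. It then has one neighbor in $A$ and 25 neighbors in $T$.

**Lemma 9** *All but $O(\Delta)$ connectors are single. For all but $O(\Delta)$ pairs $(a,v)\in A\times(X\cup P)$, the edge $av$ is present and is a unit.*

**Proof:** Assign prices to the pairs in $D$. A pair $(x,y(x))$ has price 1, and a pair $(y(x),x)$ has price $1/3$. In each $P_\tau$, fix a directed cycle through its four nodes and give its four pairs price 1. All other pairs have price 0. The prices sum to $N+N/3+4N=16N/3$.

Let $\pi(C)$ be the sum of the deficits of $C$, each multiplied by its price. By (4),
$$\sum_{C\text{ a unit}}\pi(C)\le 3M\cdot\frac{16N}{3}=16MN.\tag{5}$$

We claim that every unit has $\pi(C)\ge1$. Suppose that $\pi(C)<1$. Then $m_C$ is constant on each $P_\tau$, and $m_C(x)\le m_C(y(x))$ for all $x\in X$. Also, the integer
$$s=\sum_{x\in X}\bigl(m_C(y(x))-m_C(x)\bigr)$$
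is 0, 1 or 2. Therefore
$$t(C)=\sum_{p\in P}m_C(p)+8\sum_{y\in Y}m_C(y)-s\ \equiv\ -s\ \not\equiv\ 1\pmod 4,$$
contrary to Lemma 8.

A unit consisting of one hub-center edge has price $7/3$. By the claim, (5) and Lemma 8, there are only $O(\Delta)$ such units. Among the other units, let $n_0,n_1,n_2$ count those with no connector, one connector, and at least two connectors. Then
$$n_0\le|A|\,|X\cup P|=15MN,\qquad n_1+2n_2\le MN,\qquad n_0+n_1+n_2\ge16MN-O(\Delta).$$
It follows that $(15MN-n_0)+\frac12(MN-n_1)=O(\Delta)$. Both terms are nonnegative, which proves the lemma. $\square$

**Lemma 10** *In the no case, $\sigma=\Omega(MN)$.*

**Proof:** Call a single connector *standard of type $\tau$* if its set of terminal neighbors is $K_\tau$. Let $g$ be the number of standard connectors.

Suppose that a single connector $b$, attached to a hub $a$, is adjacent to a guard $p\in P_\tau$ but is not standard. Since $b$ has exactly 25 terminal neighbors, it misses some $v\in K_\tau$. Its unit then has deficit 1 at $(p,v)$. By (4), the nodes $a,p,v$ determine $b$. Also by (4), $ap$ is not a unit, since it too would have deficit 1 at $(p,v)$. By Lemma 9 there are $O(\Delta)$ choices for $(a,p)$, and for each there are at most 24 choices for $v$. So there are $O(\Delta)$ such connectors $b$.

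The connectors that are not single have total degree at most $26\cdot O(\Delta)+\sigma=O(\Delta)$. A standard connector is adjacent to exactly four guards. Hence there are at most $4g+O(\Delta)$ edges between $P$ and $L$.

On the other hand, each of the $4N$ guards has at least $4M-|A|-|T|=M-|T|$ neighbors in $L$. Therefore $g\ge MN-O(\Delta)$.

The unit of a standard connector of type $\tau$ has deficit 1 at $(y(x),x)$ for each $x\in\tau$. By (4), the standard connectors attached to one hub have pairwise disjoint types. In the no case a hub therefore has at most $(1-\rho)N/3$ of them, and $g\le(1-\rho)MN$.

We conclude that $\rho MN=O(\sigma+N^2)$. Since $M=N^2$ and $N$ is large, $\sigma=\Omega(MN)$. $\square$

As $|H|=\mu+\sigma/2$ and $\mu=O(MN)$, Lemmas 7 and 10 prove part (i) for simple graphs. The next lemma extends it to multigraphs, where parallel $uv$-edges count as different $uv$-paths.

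**Lemma 11** *If a multigraph $H$ is feasible for the above instance, then some feasible simple graph $H'$ has $|H'|-\mu\le3(|H|-\mu)$.*

**Proof:** Keep one edge from each parallel class and call the others *surplus*. Every node $v$ has requirement $r_v$ to two different nodes of $Z$. Its $r_v$ paths to such a node $z$ use at most one edge from $v$ to each $w\ne z$. Applying this to both choices of $z$ shows that $v$ has at most $2(\deg_H(v)-r_v)$ surplus edges. So there are at most $2(|H|-\mu)$ surplus edges in all.

Delete them. Deleting a surplus copy of $uv$ lowers only $\kappa(u,v)$, and lowers it by one. In a simple graph containing $uv$, if $\kappa(u,v)<|V|-1$, then two new edges suffice to raise $\kappa(u,v)$. Indeed, a maximum family of paths either misses some node, which we join to $u$ and $v$, or contains a path with at least two inner nodes. In the latter case we replace that path by two paths of length 2, through its first and last inner nodes.

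All requirements are at most $|V|-1$. We can thus restore feasibility by adding at most two edges per deleted edge. $\square$

### 3.3 Directed SND

We first pass from triples to *3-paths*, meaning paths with three nodes. This is a standard local replacement; see [13] for the hardness of such partition problems.

Given a triple system from Lemma 6, build an undirected graph $\Gamma=(T,E)$. Its nodes are the elements of $X$ and, for each triple $\{x_1,x_2,x_3\}$, a gadget of nine new nodes $a_i,b_i,b_i'$, $i=1,2,3$. The edges for this triple are $a_1a_2$, $a_2a_3$, and $b_ia_i$, $b_ib_i'$, $b_ix_i$ for each $i$. Thus $|T|=10N$ and $|E|=11N$.

**Lemma 12** *In the yes case, $T$ can be partitioned into 3-paths of $\Gamma$. In the no case, every family of disjoint 3-paths misses at least $\rho N/3$ nodes.*

**Proof:** Given a perfect packing, use $a_1a_2a_3$ and the three paths $b_i'b_ix_i$ for each of its triples. For every other triple use the three paths $b_i'b_ia_i$.

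Conversely, let a family miss $u$ nodes. In a completely covered gadget, each $b_i'$ lies on $b_i'b_ia_i$ or on $b_i'b_ix_i$. If the second option occurs for some $i$, then $a_i$ must lie on $a_1a_2a_3$, so the second option occurs for all $i$. The triples for which this happens form a packing. An element outside this packing is either missed by the family or adjacent to a gadget with a missed node. There are at most $3u$ such elements, so $3u\ge\rho N$ in the no case. $\square$

The SND instance has the nodes of $T$, called *sinks*, and two *sources* $s_e^1,s_e^2$ for each $e\in E$. Set $r(s_e^i,t)=2$ for both ends $t$ of $e$. All other requirements are 0.

**Lemma 13** *In the yes case, some feasible simple digraph has $152N/3$ edges.*

**Proof:** Fix a partition into 3-paths. For $i=1,2$, put a directed cycle $C^i$ through all sources $s_e^i$. Then treat each $e\in E$ as follows.

- If the partition uses $e=t't$, where $t$ is the middle node of its 3-path, add $s_e^1\to t'$, $s_e^2\to t'$ and $t'\to t$.
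- If $e$ is unused, add $s_e^1\to s_e^2$ and $s_e^2\to s_e^1$.

The number of edges is $4|E|+\frac23|T|=152N/3$. Some edge of $\Gamma$ is unused, since $|E|>\frac23|T|$. By symmetry, it suffices to check the requirements of $s=s_e^1$.

Suppose that $e$ is unused. Send one path along $C^1$, and another through $s_e^2$ and along $C^2$. An end node of a 3-path, with used edge $f$, is reached through $s_f^1$ and $s_f^2$. A middle node, with used edges $f$ and $g$, is reached through $s_f^1$, $s_g^2$ and the two end nodes.

Suppose that $e=t't$ lies on the 3-path $t'tt''$, and let $g=tt''$. One path to $t$ is $s\to t'\to t$. The other follows $C^1$ to $s_g^1$ and continues through $t''$. One path to $t'$ is the edge $s\to t'$. The other follows $C^1$ to a source of an unused edge, crosses to $C^2$, and continues through $s_e^2$. In every case the two paths are internally disjoint. $\square$

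**Lemma 14** *Let $H$ be a digraph, possibly with parallel edges, that has two edge-disjoint paths for every pair of requirement 2. If $|H|=152N/3+\eta$, then some family of disjoint 3-paths of $\Gamma$ misses at most $30\eta$ nodes.*

**Proof:** Put $\xi(v)=\deg_H^{out}(v)-2$ for sources and $\xi(v)=\deg_H^{out}(v)$ for sinks. These numbers are nonnegative, and their sum is $\frac23|T|+\eta$.

Call a sink *dead* if its outdegree is 0. Call it a *feeder* if it has exactly one outgoing edge and that edge enters a dead sink. Let $T_0$ be the set of dead sinks, $T_1$ the set of feeders, and $R$ the set of all other nodes, including the sources. Every sink outside $T_0$ has $\xi\ge1$, so
$$|T_0|\ge|T|/3-\eta.\tag{6}$$

Let $q(v)$ be the number of edges from $v$ to dead sinks. Consider a source $s$ with required sinks $t,t'$. An edge entering a dead sink other than $t$ lies on no $st$-path, so at most $\xi(s)$ such edges leave $s$. The same holds for $t'$. Hence $q(s)\le2\xi(s)$.

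For a sink $v\in R$ we have $q(v)+2\le2\xi(v)$. Indeed, either $\xi(v)=1$ and $q(v)=0$, or $\xi(v)\ge2$ and $q(v)\le\xi(v)$.

Every sink has indegree at least 2, so $2|T_0|\le|T_1|+\sum_{v\in R}q(v)$. Add $2|T_1|+2|R\cap T|$ to both sides. Writing $\xi(R)=\sum_{v\in R}\xi(v)$ and using $|T_1|+\xi(R)=\frac23|T|+\eta$, we get
$$2|T|\le3|T_1|+2\xi(R)=2|T|+3\eta-\xi(R).$$
Thus $\xi(R)\le3\eta$.

Call an edge *loose* if its tail $v$ is in $R$ and has $\xi(v)>0$. There are at most $3\xi(R)\le9\eta$ loose edges. Every other edge leaves either a feeder or a source with $\xi=0$, and such a source has no edge to a dead sink.

Discard a dead sink if a loose edge enters it or one of its feeders. Each loose edge discards at most one dead sink. By (6), at least $|T|/3-10\eta$ dead sinks remain.

Let $t$ be one of them. All edges entering $t$ come from feeders, so $t$ has at least two feeders. Each such feeder $t'$ is entered by an edge from a source $s$ of outdegree exactly 2. This edge must start a path to each of the two required sinks of $s$. Only $t'$ and $t$ can be reached through it. These are therefore the required sinks of $s$, and so $t't\in E$.

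Hence $t$ and two of its feeders form a 3-path of $\Gamma$. The 3-paths obtained from different dead sinks are disjoint, and together they miss at most $30\eta$ nodes. $\square$

In the no case, Lemmas 12 and 14 give $\eta\ge\rho N/90$. Every solution then has at least $(1+\rho/4560)\cdot152N/3$ edges. Lemma 13 uses a simple digraph and internally disjoint paths, while Lemma 14 allows parallel edges and needs only edge-disjoint paths. This proves part (ii) in all the stated forms, and with it Theorem 2.
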